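\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\xl}{\underline x}
\newcommand{\tl}{\underline\tau}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Goodhart's Law for Nonlinear Rules\\ and Arbitrary Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Agents can raise a one-dimensional score at a privately known cost. I show that if one allocation rule induces stochastically higher scores than another, then its scores select agents of stochastically lower quality at every common pass rate, given finite expected costs and suitable tie-breaking. The shape of the rules and the distribution of types are otherwise unrestricted. The result needs a double-crossing condition on costs. That condition is necessary for types of different quality, and it covers the quadratic model with positive gaming ability and nondecreasing rules. Under the same condition, every flattening of the distribution of allocations can be implemented with weakly lower scores and weakly better sorting. It follows that, under quadratic loss, a market that sees only randomly coarsened scores can attain at least half the accuracy of a designer with commitment power. The factor one half is sharp, and deterministic disclosure guarantees no positive fraction.
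\end{abstract}

\noindent\emph{JEL Classification:} C72; C78; D82

\noindent\emph{Keywords:} Goodhart's Law; Gaming; Double Crossing; Optimal Transport

\section{Introduction}

A scholarship is attached to an exam, and students hire tutors. A platform gives more weight to reviews, and sellers buy them. In both cases scores go up. Does the ranking of students or sellers also get worse? Goodhart's Law says that it should. But if everyone inflated by the same amount, the ranking would be unchanged. Any loss must come from differences in how people respond, and it is not obvious that those differences always push in the same direction.

\citet{FK22} study this issue for agents who differ in a natural action and in gaming ability. They restrict the designer to linear rules. A flatter rule then makes the data more informative, at least when the two characteristics are nonnegatively correlated, and they show that a designer should commit to a slope below the ex-post optimal one. They leave open how flattening extends to nonlinear models. Pass marks, grade bands and prize schedules are all nonlinear. Under such rules agents bunch at thresholds and jump over whole ranges of scores, so first-order conditions no longer describe their behavior.

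This paper proves a version of Goodhart's Law for such rules. The main assumption is a double-crossing condition: an agent of higher quality may have a lower marginal cost than another agent at first, but an advantage that has been lost is not regained at higher scores. Take any population and any two rules, and suppose that one rule induces stochastically lower scores, at finite expected cost. Choose a cutoff for each rule so that the two pass rates are equal. Proposition~\ref{p:main} says that, with ties broken suitably, those who pass under the lower-scoring rule have stochastically higher quality. The conclusion fails in some population whenever two types of different quality violate the cost condition.

In the quadratic model with positive gaming ability and a type density, ties are irrelevant. The result then says that replacing a nondecreasing rule by a flatter one improves selection on natural action and reduces selection on gaming ability, at every common pass rate. The two characteristics may be dependent in any way.

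A designer often cares about the distribution of allocations, because seats or budgets are fixed. Proposition~\ref{p:flat} shows that, under the same cost condition, any flattening of that distribution can be implemented with lower scores and better sorting. Hence when manipulation becomes more costly, the designer can hand out the same allocations and match them to quality at least as well (Proposition~\ref{p:m}).

These results also answer a policy question. A competitive market cannot commit to underuse data. Can a regulator make up for this by controlling what the market sees? Suppose the regulator converts scores to grades using cutoffs drawn at random after the agents act. Under quadratic loss and the same cost condition, whenever a designer with commitment can explain a fraction $A$ of the variance of quality, a market facing random grades can explain at least
\[
1-\sqrt{1-A}\ \ge\ A/2 .
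\]
There are two-type examples in which no disclosure policy exceeds the bound $1-\sqrt{1-A}$, and in which deterministic policies, including full transparency, obtain an arbitrarily small fraction of $A$ (Proposition~\ref{p:market}).

Three features of the analysis should be kept in mind. Scores are one-dimensional. The comparisons are weak inequalities, as they must be when the population is arbitrary. And the comparison of signaling equilibria across levels of manipulability, in Proposition~\ref{p:fp}, uses random grading at the lower level. I do not settle that comparison for markets that always observe the score.

\paragraph{Related Literature.}
The closest papers are \citet{FK19,FK22}. The first introduces the general signaling framework, and Assumption~\ref{a:dc} is an ordinal version of its cost assumption. It also contains the idea that stronger incentives shift information from natural action to gaming ability. It establishes that comparative static for two-by-two type spaces and for linear equilibria with elliptical distributions, and it gives limit results more generally. The linear specification goes back to \citet{FV00} and \citet{BT06}. \citet{Ball25} studies an intermediary who combines several manipulable features into a linear score. \citet{CIS22} characterize signaling equilibria under double crossing with one-dimensional types. Recent work in other settings includes \citet{LQ26} on allocation with costly misrepresentation and \citet{SZ26} on the precision of noisy tests. In contest theory, \citet{HK10} relate the dispersion of rewards to effort, and \citet{FN22} show that competition can worsen selection through risk taking.

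The main result is a comparative static for an optimal transport problem between types and scores. \citet{CMP17} solve such problems under a nestedness condition, which is not imposed here. \citet{AS24} study comparative statics of matching in the order used below, under conditions on how complementarity varies across types. Noncrossing arguments in transport appear in \citet{McCann99} for concave costs.

That hiding data can improve information is already noted by \citet{FK19}. The link between majorization and the expected rewards that a rating system can deliver is due to \citet{SS20}, and \citet{KMS21} represent majorized functions as mixtures of interval poolings. Lemma~\ref{l:grade} is a variant of those results that allows the posterior mean to be nonmonotone in the score.

\section{Model}

\subsection{The Environment}

An agent has a type $\theta$, drawn from an arbitrary distribution on a Polish space $\Theta$. Her \emph{quality} is $\tau=\tau(\theta)\in\R$, a continuous function of the type. She chooses a \emph{score} $x$ from a closed interval $\mathcal X$ that has a lowest point $\xl$. If she receives allocation $y$, her payoff is
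\[
y-c(x,\theta)/m .
\]
The cost $c:\mathcal X\times\Theta\to[0,\infty)$ is continuous, and nondecreasing in $x$. The parameter $m>0$ is manipulability or, equivalently, the stakes. I set $m=1$ except when comparing its values.

A \emph{rule} is a Borel function $Y:\mathcal X\to[-\infty,\infty)$, where $-\infty$ makes a score unavailable. A \emph{response} to $Y$ is a random score $X$, jointly distributed with $\theta$, such that almost surely $y=Y(X)$ is finite and $X$ maximizes the agent's payoff. A rule together with a response is an \emph{outcome}. Agents may mix, and a designer who chooses an outcome may select among best responses.

\subsection{The Cost Assumption}

\begin{assumption}[Double crossing]\label{a:dc}
Let $\tau(\theta)\ge\tau(\theta')$ and $D(x)=c(x,\theta)-c(x,\theta')$. For all scores $x<x'<x''$,
\begin{equation}\label{e:dc}
D(x')>D(x)\quad\Longrightarrow\quad D(x'')>D(x').
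\end{equation}
\end{assumption}

Thus $D$ is first nonincreasing and then strictly increasing, and either phase may be empty. The usual single-crossing condition is a case in which the second phase is empty.

The leading example is the \emph{quadratic model}. Here $\theta=(\eta,\gamma)$, with natural action $\eta\in\R$ and gaming ability $\gamma>0$, and
\begin{equation}\label{e:quad}
c(x,\theta)=(x-\eta)_+^2/(2\gamma).
\end{equation}
Only the order of scores matters, so we may take $\mathcal X=[-\infty,\infty)$, identified with $[0,\infty)$ through $x\mapsto e^x$. \citet{FK22} use the two-sided cost $(x-\eta)^2/(2\gamma)$. For nondecreasing rules the two costs yield the same allocations, because a score below $\eta$ can be replaced by $\eta$.

Assumption~\ref{a:dc} holds for \eqref{e:quad} with $\tau=\eta$. If $\eta\ge\eta'$, then $D'=0$ up to $\eta'$, and afterwards $D'$ has the sign of the nondecreasing function $(x-\eta)_+/(x-\eta')-\gamma/\gamma'$. The assumption also holds with $\tau=-\gamma$. The only new case is $\gamma\le\gamma'$ and $\eta<\eta'$, where $D'$ is zero up to $\eta$ and positive afterwards. The same reasoning applies if the square in \eqref{e:quad} is replaced by any power greater than one.

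\subsection{Preliminaries}

Write $\tilde X\st X$ if $\Prob(\tilde X>t)\le\Prob(X>t)$ for all $t$. Say that $\tilde X$ \emph{sorts better} than $X$ if, for all cutoffs with $\Prob(\tilde X>\tilde t)=\Prob(X>t)$,
\begin{equation}\label{e:sort}
\Prob(\tau>a,\ \tilde X>\tilde t)\ \ge\ \Prob(\tau>a,\ X>t)\qquad\text{for all }a\in\R .
\end{equation}
In words, at every common pass rate the agents who pass have stochastically higher quality. If both score distributions are atomless, every pass rate in $(0,1)$ is covered.

For allocations $\tilde y$ and $y$ with the same distribution, say that $\tilde y$ is \emph{more concordant} with quality than $y$ if
\[
\Prob(\tau>a,\ \tilde y>t)\ \ge\ \Prob(\tau>a,\ y>t)\qquad\text{for all }a,t\in\R .
\]
This implies $\E v(\tau,\tilde y)\ge\E v(\tau,y)$ for every bounded continuous supermodular $v$ \citep{Tchen80}. With finite variances it also implies $\E(\tilde y-\tau)^2\le\E(y-\tau)^2$, by Hoeffding's identity
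\[
\Cov(\tau,y)=\iint\big[\Prob(\tau>a,y>t)-\Prob(\tau>a)\Prob(y>t)\big]\,da\,dt .
\]

\section{Analysis}

\subsection{Main Result}

\begin{proposition}\label{p:main}
\leavevmode
\begin{enumerate}
\item Suppose Assumption~\ref{a:dc} holds. Let $X$ and $\tilde X$ be responses to rules $Y$ and $\tilde Y$, with $\tilde X\st X$ and $\E c(\tilde X,\theta)<\infty$. Then some response to $\tilde Y$ has the same score distribution as $\tilde X$ and sorts better than $X$. In particular, if almost every type has a unique best response to $\tilde Y$, then $\tilde X$ sorts better than $X$.
\item Suppose \eqref{e:dc} fails for two types with $\tau(\theta)>\tau(\theta')$. Then the conclusion of part 1 fails for some pair of rules in the population divided equally between those types.
\end{enumerate}
\end{proposition}

The comparison $\tilde X\st X$ concerns observables. If the population and its costs are unchanged, an analyst who sees scores shift up need not know which rule caused the shift. Since multiplying a rule by a positive constant is equivalent to changing $m$, the proposition also compares outcomes at different stakes.

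\begin{corollary}\label{c:quad}
Let the cost be $(x-\eta)^2/(2\gamma)$ on $\R$, and let $(\eta,\gamma)$ have any density on $\R\times(0,\infty)$. Let $X$ and $\tilde X$ be responses to nondecreasing real-valued rules $Y$ and $\tilde Y$, with finite expected cost under $\tilde Y$. Suppose $\tilde X\st X$, which holds whenever $\tilde Y$ is flatter than $Y$ in the sense that $Y-\tilde Y$ is nondecreasing. Then at every common pass rate, those who pass under $\tilde Y$ have stochastically higher $\eta$ and stochastically lower $\gamma$ than those who pass under $Y$.
\end{corollary}

For linear rules the corollary is easy to see. The types who pass form a half-plane $\{\eta+\beta\gamma>t\}$, and lowering the slope $\beta$ at a fixed pass rate rotates its boundary. For nonlinear rules the boundary is a curve whose shape depends on rewards far from the cutoff. Nothing forces two such curves to cross only once.

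The proof therefore takes another route. Any response minimizes total cost among all ways of assigning the given scores to the given population. I lower the scores one at a time and follow the cost-minimizing assignment.

To state the key step, consider agents $1,\dots,n$, indexed in increasing order of quality, with costs $c_i$ on a compact interval whose lowest point is $\xl$. Call the costs \emph{strict} if they are continuous, piecewise linear and nondecreasing, and if for $j>i$ the difference $c_j-c_i$ is first strictly decreasing and then strictly increasing. Either phase may be empty. There are $K$ \emph{levels}, with scores $x=(x_1,\dots,x_K)$ and positive integer capacities that sum to $n$. An \emph{assignment} $\sigma$ maps agents to levels and fills the capacities. Given rewards $z\in\R^K$, agent $i$ \emph{likes} level $k$ if $k$ maximizes $z_k-c_i(x_k)$. The rewards \emph{support} $\sigma$ at $x$ if each $i$ likes $\sigma(i)$. Finally, let
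\[
N_{ik}(\sigma)=\#\{j\ge i:\ \sigma(j)>k\},
\]
and write $\sigma'\succeq\sigma$ if $N_{ik}(\sigma')\ge N_{ik}(\sigma)$ for all $i$ and $k$.

\begin{lemma}\label{l:step}
Suppose costs are strict, $x_1<\dots<x_K$, and $z$ supports $\sigma$ at $x$. Fix $k$ with $x_k>\xl$. There are an assignment $\sigma'\succeq\sigma$ and a vector $p\in\R^K$, with $p_l\le p_{l+1}$ for all $l\ne k-1$, such that for all small $\delta>0$ the rewards $z+\delta p$ support $\sigma'$ after $x_k$ is lowered by $\delta$.
\end{lemma}

So any one score can be lowered without harming sorting, and the only reward gap that may have to shrink is the one just below it. The reason is that agents are reassigned along cycles of indifference. Double crossing forces each cycle to consist of several short moves in one direction and one long move in the other, with the long move made by the agent of lowest quality. Lowering a score can make such a cycle cheaper only if the long move is downward. At every cutoff that the cycle crosses, a worse agent is then replaced by a better one.

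\subsection{Comparative Statics}

Call $\varphi:\R\to\R$ a \emph{flattening} if $0\le\varphi(b)-\varphi(a)\le b-a$ whenever $a\le b$. Examples are proportional shrinkage, caps, floors, and the compression of any range of allocations. Applying $\varphi$ to a rule changes behavior, so it does not in general produce the distribution of $\varphi(y)$. The next result says that score requirements can be reset so that this distribution is obtained exactly, and that the change in behavior helps the designer.

\begin{proposition}\label{p:flat}
Suppose Assumption~\ref{a:dc} holds. Take any outcome, with score $X$ and allocation $y$, and any flattening $\varphi$. There is an outcome, with rule $\tilde Y$, score $\tilde X$ and allocation $\tilde y$, such that:
\begin{enumerate}
\item $\tilde y$ has the distribution of $\varphi(y)$;
\item $\tilde X\st X$;
\item $\tilde y$ is more concordant with quality than $\varphi(y)$;
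\item $\tilde Y$ is nondecreasing and nowhere below the essential infimum of $\varphi(y)$.
\end{enumerate}
\end{proposition}

Part 4 says that the new rule needs no threats beyond the allocations it hands out. The proposition yields a comparative static in manipulability that holds for all the objectives of Section 2.3 at once.

\begin{proposition}\label{p:m}
Suppose Assumption~\ref{a:dc} holds and $m'<m$. For every outcome at $m$, with allocation $y$, there is an outcome at $m'$ whose allocation has the same distribution and is more concordant with quality. Its rule is nondecreasing and nowhere below the essential infimum of $y$.
\end{proposition}

For linear rules and quadratic loss, \citet{FK22} show that the optimal loss increases in $m$. Proposition~\ref{p:m} gives the weak form of that conclusion for unrestricted rules, and it continues to apply if the designer faces any constraint on the distribution of allocations.

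\section{Discussion}

\subsection{Grading in Place of Commitment}

In this section assume $0<\Var(\tau)<\infty$, and let $\tl\ge-\infty$ be the essential infimum of $\tau$. The \emph{accuracy} of an allocation $y$ is
\[
1-\E(y-\tau)^2/\Var(\tau).
\]

Suppose a competitive market makes the allocations and an intermediary controls its information. A \emph{disclosure policy} maps each score to a distribution over messages $s$. An \emph{equilibrium} consists of allocations $w(s)\ge\tl$ and a response to the rule $x\mapsto\E[w(s)\mid x]$, such that $w(s)=\E[\tau\mid s]$ almost surely. A message that is never sent may receive the most pessimistic value $\tl$.

A \emph{random grading} draws a partition of the scores into intervals, some of which may be single points, independently of the agent's type and score. It announces the partition and the cell that contains the score. On a set of scores of equilibrium probability zero, it may instead announce a failing grade.

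\begin{proposition}\label{p:market}
\leavevmode
\begin{enumerate}
\item Suppose Assumption~\ref{a:dc} holds and some outcome has accuracy $A\in[0,1]$. Then some random grading has an equilibrium with accuracy at least $1-\sqrt{1-A}\ge A/2$.
\item For each $\lambda\in(0,1)$ there is a two-type population in the quadratic model \eqref{e:quad}, with $\tau=\eta$, in which the highest accuracy of any outcome is $A=2\lambda-\lambda^2$, the highest equilibrium accuracy under any disclosure policy is $\lambda=1-\sqrt{1-A}$, and equilibrium accuracy under every deterministic disclosure policy is at most $\lambda^2$.
\end{enumerate}
\end{proposition}

As $\lambda\to0$, the best disclosure policy obtains half of the commitment value, and the share of deterministic policies vanishes.

The proof of part 1 has two steps. By Proposition~\ref{p:flat}, the designer may as well use a rule that no flattening improves ex post. Under such a rule, the agents above any allocation level receive on average no more than their quality. Random grading can reproduce this shortfall, because it sometimes pools those agents with others below them. Each agent then takes the same action and has the same expected allocation as under commitment. The only additional loss is the noise in the grade.

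\subsection{Fixed Points}

A \emph{fixed point} is an outcome with $y=\E[\tau\mid X]$, as in a signaling equilibrium with observed scores.

\begin{proposition}\label{p:fp}
Suppose Assumption~\ref{a:dc} holds and $m'<m$. For every fixed point at $m$, with allocation $y$, some random grading at $m'$ has an equilibrium in which the market's posterior mean is a mean-preserving spread of $y$.
\end{proposition}

Thus, with suitable grading, lower manipulability weakly benefits every observer whose decision problem depends only on expected quality. The grading is used in the proof: better sorting spreads out beliefs, which can strengthen incentives at some scores, and grading offsets that feedback. I do not know whether it can be dispensed with.

\section{Conclusion}

Under double crossing, the link between score inflation and worse selection does not depend on linear rules or on the distribution of types. The same condition lets a designer flatten allocations without harming sorting, and it lets a regulator recover at least half of the value of commitment through disclosure alone. The arguments rely on the linear order of scores. Whether there is a counterpart for data with several manipulable features remains open.

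\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Appendix: Proofs}

I use linear programming duality for finite assignment problems in the following form. An assignment is supported by some rewards if and only if it minimizes total cost $\sum_ic_i(x_{\sigma(i)})$. Rewards that support one assignment support every cost-minimizing assignment. Both statements remain true if each agent is restricted to a subset of the levels.

\subsection{Proof of Lemma~\ref{l:step}}

\underline{Step 1: pairs of agents.} Take distinct agents $i,j$ and let $D=c_j-c_i$. If $i$ likes $h$ and $j$ likes $l$, adding the two incentive constraints gives
\begin{equation}\label{e:pair}
D(x_l)\le D(x_h).
\end{equation}
Let $g_i\ge0$ be the left derivative of $c_i$ at $x_k$. Three facts follow.

\begin{itemize}
\item[(a)] \emph{If $i$ likes $h$ and $h'$, and $j$ likes a level $l$ with $h<l<h'$, then $j>i$.} By \eqref{e:pair}, $D(x_l)\le\min\{D(x_h),D(x_{h'})\}$. If $j<i$, then $D$ is strictly increasing and then strictly decreasing, which rules this out.

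\item[(b)] \emph{There are no levels $h<l<h'<l'$ such that $i$ likes $h,h'$ and $j$ likes $l,l'$.} Otherwise (a) gives both $j>i$ and $i>j$.

\item[(c)] \emph{Let $j>i$ both like $k$. If $j$ likes a level above $k$, then $g_j<g_i$. If $j$ likes a level below $k$, then $g_j>g_i$.} By \eqref{e:pair}, $x_k$ lies strictly to the left of the minimizer of $D$ in the first case and strictly to its right in the second.
\end{itemize}

\underline{Step 2: a system of inequalities.} Among the assignments $\sigma'\succeq\sigma$ that $z$ supports at $x$, choose one that maximizes $\sum_{i,l}N_{il}(\sigma')$. Form a directed multigraph on the levels. For each agent $i$ and each level $l\ne\sigma'(i)$ that she likes, draw an arc from $\sigma'(i)$ to $l$. Its length is $g_i$ if it leaves $k$, is $-g_i$ if it enters $k$, and is zero otherwise. For each $l\in\{1,\dots,K-1\}$ other than $k-1$, add an \emph{auxiliary} arc of length zero from $l+1$ to $l$.

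It suffices to find $p$ with
\begin{equation}\label{e:pot}
p_{\text{head}}-p_{\text{tail}}\le\text{length}\qquad\text{for every arc.}
\end{equation}
Indeed, for small $\delta$ the payoff of $i$ at level $l$ changes by exactly $\delta(p_l+g_i\one\{l=k\})$. The inequalities for her arcs say that she still weakly prefers $\sigma'(i)$ to every level she liked, and the other levels remain strictly worse. The auxiliary arcs give the required monotonicity of $p$.

A system of the form \eqref{e:pot} is solvable, by shortest-path distances, unless there is a simple directed cycle of negative length. Suppose there is such a cycle.

\underline{Step 3: the cycle improves the assignment.} The cycle passes through $k$. No auxiliary arc leaves $k$, so it leaves along the arc of some agent $i$. Since its length is negative, it enters $k$ along the arc of an agent $j$ with $g_j>g_i$. Distinct arcs of a simple cycle have distinct tails, so no agent owns two of them.

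Of $i$ and $j$, the one with the higher index has an arc that points upward. For if $j>i$ and $j$ enters from above, (c) gives $g_j<g_i$. If $i>j$ and $i$ leaves downward, (c) gives $g_i>g_j$.

If the cycle has two vertices, it therefore moves a higher agent up and a lower agent down.

Suppose it has vertices $l_0<\dots<l_s$ with $s\ge2$. Place them in this order around a circle and draw the arcs as chords. No two chords cross, by (b) and because auxiliary arcs join adjacent levels. Every chord must then join neighbors on the circle. Otherwise it would split the remaining vertices into two nonempty groups, and the rest of the cycle could not pass between them. So the cycle consists of \emph{short} arcs between consecutive vertices, all in one direction, and one \emph{long} arc between $l_0$ and $l_s$ in the other direction.

The long arc is not auxiliary, since $s\ge2$. Each short arc has an endpoint strictly between $l_0$ and $l_s$. By (a), every agent on a short arc has a higher index than the agent on the long arc. The higher of $i$ and $j$ is thus on a short arc. Hence all short arcs point upward, and none of them is auxiliary.

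In either case, move every agent on the cycle along her arc. The new assignment is supported by $z$. At each cutoff that the cycle crosses, exactly one agent moves up and one agent of lower index moves down. So no $N_{il}$ falls and some $N_{il}$ rises. This contradicts the choice of $\sigma'$. \qed

\subsection{Finite Populations}

Write $\Delta z_k=z_{k+1}-z_k$. Vector inequalities are coordinatewise.

\begin{lemma}\label{l:strict}
Suppose costs are strict, $x$ is strictly increasing, and $z$ supports $\sigma$ at $x$.
\begin{enumerate}
\item If $\tilde x\le x$ is strictly increasing, then some $\tilde\sigma\succeq\sigma$ minimizes cost at $\tilde x$.
\item If $0<\Delta\tilde z_k\le\Delta z_k$ for all $k$, then $\tilde z$ supports some assignment at some increasing $\tilde x\le x$ with $\tilde x_1=\xl$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, lower the coordinates in the order $k=1,\dots,K$. At stage $k$, consider those $t\in[\tilde x_k,x_k]$ for which some $\sigma'\succeq\sigma$ minimizes cost at
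\[
(\tilde x_1,\dots,\tilde x_{k-1},t,x_{k+1},\dots,x_K).
\]
These vectors are strictly increasing. The set of such $t$ is closed and, by induction, contains $x_k$. By Lemma~\ref{l:step}, its minimum is $\tilde x_k$.

For part 2, consider the pairs $(x',z')$ such that $x'\le x$ is nondecreasing, $z'_1=\tilde z_1$, $\Delta z'\ge\Delta\tilde z$, and $z'$ supports some assignment at $x'$. This set is nonempty and closed. It is bounded because costs are bounded and every level is occupied. Each such $x'$ is strictly increasing, because an occupant of level $k$ would otherwise prefer level $k+1$.

Choose a pair that minimizes $\sum_kx'_k$. If $x'_1>\xl$, apply Lemma~\ref{l:step} at level $1$. If $\Delta z'_{k-1}>\Delta\tilde z_{k-1}$ for some $k$, apply it at level $k$. In either case, after adding a constant to the rewards, we obtain a pair in the set with a smaller sum. So $x'_1=\xl$ and $z'=\tilde z$.
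\end{proof}

\begin{lemma}\label{l:weak}
Take finitely many agents from a model satisfying Assumption~\ref{a:dc}, indexed in nondecreasing order of quality.
\begin{enumerate}
\item Let there be $n$ levels of unit capacity, let $\tilde x\le x$ be nondecreasing, and let $\sigma$ minimize cost at $x$. There is a lottery over cost-minimizing assignments $\tilde\sigma$ at $\tilde x$ such that $\E N_{ik}(\tilde\sigma)\ge N_{ik}(\sigma)$ for all $i$ and all $k$ with $x_k<x_{k+1}$.
\item Let $x$ and $z$ be strictly increasing, let $z$ support some assignment at $x$, and let $0\le\Delta\tilde z\le\Delta z$. Then $\tilde z$ supports some assignment at some nondecreasing $\tilde x\le x$ with $\tilde x_1=\xl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are trivial if all coordinates of $x$ are equal, so assume they are not. Interpolate the costs linearly on a finite grid. By \eqref{e:dc}, for $j>i$ the successive slopes of $c_j-c_i$ are first nonpositive and then positive. Let $e_i$ be nondecreasing functions, linear between grid points, with $e_j-e_i$ strictly decreasing for $j>i$. Then the costs $c_i+\varepsilon e_i$ are strict for small $\varepsilon>0$.

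\underline{Part 1.} Let $\alpha_{ik}\ge0$ be weights on the pairs $(i,k)$ in the statement. By the minimax theorem, it suffices to find, for each $\alpha$, a cost-minimizing $\tilde\sigma$ at $\tilde x$ with $\alpha\cdot N(\tilde\sigma)\ge\alpha\cdot N(\sigma)$.

Use a grid that contains $\xl$ and all $x_k$ and $\tilde x_k$. When $x_k<x_{k+1}$, let $\rho_k$ equal $0$ up to $x_k$, equal $1$ from $x_{k+1}$ on, and be linear in between. For $\kappa>0$ put
\[
e_j(t)=\sum_{i>j}\sum_k\alpha_{ik}\rho_k(t)+\kappa(n-j)t .
\]
For every assignment $\sigma'$,
\[
\sum_je_j(x_{\sigma'(j)})=\sum_{i,k}\alpha_{ik}\big(n-k-N_{ik}(\sigma')\big)+O(\kappa).
\]
There are finitely many assignments. So if $\kappa$ and then $\varepsilon$ are small enough, the perturbed costs have two properties. Every perturbed minimizer at $x$ maximizes $\alpha\cdot N$ among the original minimizers at $x$. Every perturbed minimizer at $\tilde x$ is an original minimizer there.

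Extend the perturbed costs linearly beyond the top of the grid, and replace $x_k,\tilde x_k$ by $x_k+k\delta,\ \tilde x_k+k\delta$. For small $\delta>0$ this creates no new minimizers, and both vectors become strictly increasing. Lemma~\ref{l:strict}(1) gives perturbed minimizers $\sigma'$ at $x$ and $\tilde\sigma$ at $\tilde x$ with $\tilde\sigma\succeq\sigma'$. Hence $\alpha\cdot N(\tilde\sigma)\ge\alpha\cdot N(\sigma')\ge\alpha\cdot N(\sigma)$.

\underline{Part 2.} Use a grid on $[\xl,x_K]$ that contains all $x_k$, and let $e_j(t)=(n-j)t$. Restrict each agent to the levels she likes under $z$, and minimize $\sum_je_j(x_{\sigma'(j)})$. Let $\zeta$ be supporting rewards for this restricted problem. For small $\varepsilon$, the rewards $z+\varepsilon\zeta$ are strictly increasing and support its solution under the costs $c_j+\varepsilon e_j$, with no restriction on levels.

Apply Lemma~\ref{l:strict}(2) with the target gaps $\min\{\Delta\tilde z_k+\varepsilon,\ \Delta z_k+\varepsilon\Delta\zeta_k\}$. Now let the mesh of the grid and $\varepsilon$ tend to zero. The costs converge uniformly to the original ones, and the gaps converge to $\Delta\tilde z$. Along a subsequence, the assignment is constant and the scores converge. The incentive constraints hold in the limit.
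\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

I use two facts about optimal transport on Polish spaces with a continuous nonnegative cost. A weak limit of optimal plans with finite costs is cyclically monotone \citep[Theorem 5.20]{Villani09}. If some plan with given marginals has finite cost, then every cyclically monotone plan with those marginals is optimal \citep[Theorem 5.10(ii)]{Villani09}.

\medskip
\underline{Part 1.} Let $x(u)$ and $\tilde x(u)$ be the quantile functions of $X$ and $\tilde X$, so $\tilde x(\cdot)\le x(\cdot)$. Enlarging the probability space, write $X=x(U)$ with $U$ uniform on $(0,1)$. Draw independent copies $(\theta_i,U_i)$. Fix a realization in which every sampled agent best responds, the $U_i$ are distinct, and the empirical distributions of $(\theta_i,U_i,\tilde x(U_i))$ converge weakly to the true one.

Sort the first $n$ ranks as $u_1<\dots<u_n$, and create levels with scores $x(u_k)$ and $\tilde x(u_k)$. The sampled assignment is supported by $Y$ at the first vector of scores. Draw an assignment from the lottery in Lemma~\ref{l:weak}(1), and draw an agent uniformly. Let $\pi_n$ be the law of $(\theta,u_k,\tilde x(u_k))$, where $k$ is her new level. The marginals converge, so along a subsequence $\pi_n$ converges to the law of a triple $(\theta,U',X')$, with $U'$ uniform and $X'=\tilde x(U')$.

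Fix a cutoff $t$ and let $u=\Prob(X\le t)$. Then $u_k>u$ if and only if $x(u_k)>t$, so $u$ separates distinct scores. Lemma~\ref{l:weak}(1) therefore applies at this cutoff. In the limit,
\[
\Prob(\tau>a,\ U'>u)\ge\Prob(\tau>a,\ U>u)
\]
whenever $a$ is not an atom of $\tau$, and then for all $a$ by right-continuity. If $\Prob(\tilde X\le\tilde t)=u$, then $\{U'>u\}=\{X'>\tilde t\}$ almost surely. So $X'$ sorts better than $X$.

It remains to show that $X'$ is a response to $\tilde Y$. The type--score marginal of $\pi_n$ is an optimal transport plan. By the two facts above,
\[
\E c(X',\theta)\le\E c(\tilde X,\theta)<\infty .
\]
Let $V(\theta)=\sup_x\{\tilde Y(x)-c(x,\theta)\}$, which is finite almost surely. We have $\tilde Y(x)-V(\theta)\le c(x,\theta)$, with equality almost surely at $x=\tilde X$. Let a subscript $M$ denote truncation to $[-M,M]$. Since $X'$ and $\tilde X$ have the same distribution,
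\[
\E[\tilde Y_M(X')-V_M(\theta)]=\E[\tilde Y_M(\tilde X)-V_M(\theta)].
\]
As $M\to\infty$, the positive and negative parts of $\tilde Y_M-V_M$ increase to those of $\tilde Y-V$, and the positive part is bounded by $c$. Monotone convergence gives
\[
\E[\tilde Y(X')-V(\theta)]=\E c(\tilde X,\theta)\ge\E c(X',\theta).
\]
Hence $\tilde Y(X')-c(X',\theta)=V(\theta)$ almost surely.

\medskip
\underline{Part 2.} Take $x<x'<x''$ with $D(x')>D(x)$ and $D(x'')\le D(x')$. Let $Y$ offer only $x'$ and $x''$, with a reward gap in
\[
\big[\,c(x'',\theta)-c(x',\theta),\ \ c(x'',\theta')-c(x',\theta')\,\big].
\]
There is a response in which $\theta$ chooses $x''$ and $\theta'$ chooses $x'$. Let $\tilde Y$ offer only $x$ and $x'$, with a gap in
\[
\big(\,c(x',\theta')-c(x,\theta'),\ \ c(x',\theta)-c(x,\theta)\,\big).
\]
In the unique response, $\theta$ chooses $x$ and $\theta'$ chooses $x'$. Scores are stochastically lower under $\tilde Y$, but at pass rate one half they select only the worse type. \qed

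\subsection{Proof of Corollary~\ref{c:quad}}

For fixed $\gamma$, the two-sided payoff has strictly increasing differences in $(x,\eta)$. Best responses are therefore unique for all but countably many $\eta$, and so for almost every type. If $Y-\tilde Y$ is nondecreasing and a type has $X<\tilde X$, then $X$ is also optimal for her under $\tilde Y$. So in that case $\tilde X\le X$ almost surely.

Extend both rules to $-\infty$ by their infima. Because the rules are nondecreasing, $X$ and $\tilde X$ are at least $\eta$ and are also responses under the cost \eqref{e:quad}. Apply Proposition~\ref{p:main} with $\tau=\eta$ or with $\tau=-\gamma$, and let $X'$ be the resulting response. Then $\max\{X',\eta\}$ is a best response to $\tilde Y$ under the two-sided cost, so it equals $\tilde X$. Thus $X'\le\tilde X$. The two have the same distribution, so $X'=\tilde X$ almost surely. Hence \eqref{e:sort} holds for both choices of $\tau$. \qed

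\subsection{Proof of Proposition~\ref{p:flat}}

\begin{lemma}\label{l:closed}
Fix $r\in[-\infty,\infty)$. Let $\pi$ be a law on $\Theta\times\mathcal X\times\R$ with the given type marginal. It is the law of $(\theta,X,y)$ in an outcome with a nondecreasing rule $Y\ge r$ if and only if, for all $(\theta,x,y)$ and $(\theta',x',y')$ in its support,
\begin{equation}\label{e:ic}
y-c(x,\theta)\ \ge\ \max\{\,y'-c(x',\theta),\ r-c(\xl,\theta)\,\}.
\end{equation}
Condition \eqref{e:ic} is preserved under weak limits of laws.
\end{lemma}

\begin{proof}
The pairs that satisfy \eqref{e:ic} form a closed set, and the condition says that $\pi\otimes\pi$ gives this set probability one. That proves necessity and the last sentence. For sufficiency, let $Y(t)$ be the supremum of $r$ and of all $y'$ such that some $(\theta',x',y')$ in the support has $x'\le t$. Take $(\theta,x,y)$ in the support. Costs are nondecreasing, so \eqref{e:ic} gives $Y(t)-c(t,\theta)\le y-c(x,\theta)$ for every $t$. Hence $Y<\infty$, $Y(x)=y$, and $x$ is a best response.
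\end{proof}

Draw independent copies $(\theta_i,X_i,y_i)$ of the given outcome. Fix a realization in which every sampled agent best responds, each $\varphi(y_i)$ is at least $r=\operatorname{ess\,inf}\varphi(y)$, and the empirical distributions converge weakly to the true one.

Let $z_1<\dots<z_K$ be the distinct allocations among the first $n$ agents, with their multiplicities as capacities. Let $x_k$ be the lowest sampled score that receives $z_k$. Costs are nondecreasing, so $z$ supports the sampled assignment at $x$, and $x$ is strictly increasing.

Put $\tilde z_k=\varphi(z_k)$. Lemma~\ref{l:weak}(2) gives $\tilde x\le x$, with $\tilde x_1=\xl$, at which $\tilde z$ supports some assignment. It therefore supports every cost-minimizing assignment there. Split the levels into unit seats and take the lottery of Lemma~\ref{l:weak}(1). Let $\pi_n$ be the law of $(\theta,\tilde x_k,\tilde z_k)$ for a uniformly drawn agent, where $k$ is her new level.

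The law $\pi_n$ satisfies \eqref{e:ic}. Its type and allocation marginals are the empirical distributions of $\theta_i$ and $\varphi(y_i)$. Its score marginal is stochastically below the empirical distribution of $X_i$. Since $\{k:\tilde z_k>t\}$ is an upper set of levels, it also satisfies
\[
\pi_n(\tau>a,\ \tilde y>t)\ \ge\ \tfrac1n\,\#\{i\le n:\ \tau(\theta_i)>a,\ \varphi(y_i)>t\}.
\]
Scores are bounded below, so $(\pi_n)$ is tight. Take a weak limit. Parts 1 and 2 of the proposition are immediate. Part 3 holds when $a$ and $t$ are not atoms of the marginals, and then everywhere by right-continuity. Lemma~\ref{l:closed} supplies the rule and part 4. \qed

\subsection{Proof of Proposition~\ref{p:m}}

A response to $Y$ at $m$ is a response to $(m/m')Y$ at $m'$. Apply Proposition~\ref{p:flat} to this outcome, with cost $c/m'$ and $\varphi(t)=(m'/m)t$. \qed

\subsection{Proof of Proposition~\ref{p:market}}

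\begin{lemma}\label{l:grade}
Take an outcome with a nondecreasing rule $Y\ge\tl$ and an integrable allocation $y$ such that
\begin{equation}\label{e:under}
\E y=\E\tau,\qquad \E[(\tau-y)\one\{y>t\}]\ge0\quad\text{for all }t .
\end{equation}
Some random grading has an equilibrium with the same response $X$ and with $\E[w\mid\theta,X]=y$.
\end{lemma}

\begin{proof}
Let $F$ and $q$ be the distribution and quantile functions of $y$, and let $\mu(y)\ge\tl$ be a version of $\E[\tau\mid y]$. Define
\[
Q(u)=\int_u^1\mu(q(v))\,dv,\qquad T(u)=\int_u^1q(v)\,dv .
\]
Let $R\subseteq[0,1]$ be the closure of the range of $F$. Its gaps correspond to the atoms of $y$. The function $T$ is concave, and affine on each gap of $R$. By \eqref{e:under}, $Q\ge T$ on $R$, with equality at $0$ and $1$. For a closed set $S$ with $\{0,1\}\subseteq S\subseteq R$, let $Q_S$ agree with $Q$ on $S$ and be affine across each gap of $S$. I first construct a random $S$ with $\E Q_S=T$.

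\underline{Step 1: finitely many cutoffs.} Take $0=u_0<u_1<\dots<u_{J+1}=1$ in $R$. Include each interior point $u_j$ in $S$ independently with probability $b_j$, and let $H_b=\E Q_S$. Map $b\in[0,1]^J$ to the vector whose $j$th coordinate is the projection of $b_j+T(u_j)-H_b(u_j)$ onto $[0,1]$. By Brouwer's theorem, this map has a fixed point $b$.

If $H_b(u_j)<T(u_j)$, then $b_j=1$. But then $H_b(u_j)=Q(u_j)\ge T(u_j)$, a contradiction. If $H_b(u_j)>T(u_j)$, then $b_j=0$. Take a maximal run of consecutive indices with this strict inequality. The function $H_b$ is affine between the two points that border the run, and it equals $T$ at both. Concavity of $T$ gives $H_b\le T$ in between, again a contradiction. So $H_b(u_j)=T(u_j)$ for every $j$.

\underline{Step 2: the limit.} The admissible sets $S$ form a compact space in the Hausdorff metric. For fixed $u$, the map $S\mapsto Q_S(u)$ is bounded and continuous. If $u\notin S$, this is because the endpoints of the gap around $u$ vary continuously. If $u\in S$, nearby sets contain a point close to $u$, and the interpolation puts vanishing weight on any endpoint that stays away from $u$.

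Apply Step 1 to increasing finite sets whose union is dense in $R$, and take a weak limit of the laws of $S$. Then $\E Q_S=T$ on a dense subset of $R$. Both sides are continuous and are affine on the gaps of $R$, so they agree on $[0,1]$.

\underline{Step 3: the policy.} The cells of $S$ are its gaps and its individual points. Let $w_S(u)$ be the average of $\mu\circ q$ over the gap containing $u$, or $\mu(q(u))$ if $u\in S$. Then $\int_u^1w_S=Q_S(u)$ and $\int_0^1|w_S|\le\E|\tau|$. Fubini's theorem gives $\E w_S(u)=q(u)$ for almost every $u$.

Let $\bar u(y)=(F(y-)+F(y))/2$. Each $w_S$ is constant on each gap of $R$. Hence $\E w_S(\bar u(t))=t$ for all $t$ in a Borel set $B\subseteq\R$ with $\Prob(y\in B)=1$.

If $Y(x)\in B$, announce $S$ and the cell containing $\bar u(Y(x))$, and let the market allocate the value of $w_S$ on that cell. Otherwise announce a failing grade, which receives $\tl$. This is a random grading because $\bar u\circ Y$ is nondecreasing. Under the response $X$, the market's allocation is the posterior mean, since $S$ is independent of the agent and splits no atom of $y$. The expected allocation at score $x$ is at most $Y(x)$, with equality almost surely at $X$. So $X$ remains a response.
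\end{proof}

\underline{Part 1.} Let the given outcome have score $X_0$ and loss $L=(1-A)\Var(\tau)$. Consider the class of outcomes with a nondecreasing rule $Y\ge\tl$, with $X\st X_0$, and with $\E(y-\tau)^2\le L$. It is nonempty, by Proposition~\ref{p:flat} with $\varphi(t)=\max\{t,\tl\}$. The corresponding laws are tight. They form a closed set, by Lemma~\ref{l:closed} and lower semicontinuity of the loss. So some outcome in the class minimizes the loss. Let $y$ be its allocation.

For any flattening $\varphi$, the function $\max\{\varphi,\tl\}$ is also a flattening, and raising allocations to $\tl$ cannot increase the loss. If $\E(\varphi(y)-\tau)^2<\E(y-\tau)^2$, Proposition~\ref{p:flat} would therefore give a better outcome in the class. So
\[
\E(y-\tau)^2\le\E(\varphi(y)-\tau)^2\qquad\text{for every flattening }\varphi .
\]
Translations give $\E y=\E\tau$. Next take $\varphi(y)=y-\varepsilon\min\{(y-t)_+,h\}$ and let $\varepsilon\downarrow0$. This gives $\E[(\tau-y)\min\{(y-t)_+,h\}]\ge0$. Dividing by $h$ and letting $h\downarrow0$ yields \eqref{e:under}.

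Take the equilibrium of Lemma~\ref{l:grade}. Since $w$ is a posterior mean and $\E[w\mid\theta,X]=y$,
\begin{equation}\label{e:loss}
\E(w-\tau)^2=\Var(\tau)-\Cov(\tau,w)=\Var(\tau)-\Cov(\tau,y).
\end{equation}
The right side is $\Cov(\tau,\tau-y)$, which is at most $\sqrt{\Var(\tau)L}=\Var(\tau)\sqrt{1-A}$ by the Cauchy--Schwarz inequality.

\medskip
\underline{Part 2.} Take the two equally likely types $(\eta,\gamma)=(0,2/\lambda)$ and $(1,1/(2\lambda))$. Their costs are
\[
c_0(x)=\lambda x_+^2/4,\qquad c_1(x)=\lambda(x-1)_+^2,
\]
and $\Var(\tau)=1/4$. The difference $D=c_1-c_0$ is nonpositive up to $x=2$, zero at $2$, and strictly increasing afterwards.

Under any rule, let $x_0$ and $x_1$ be best responses of the two types, with allocations $y_0$ and $y_1$. If $y_1>y_0$, then $x_1>x_0$ and $D(x_1)\le D(x_0)$, which forces $x_1\le2$. The low type's incentive constraint then gives $y_1-y_0\le c_0(2)$. So in all cases
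\begin{equation}\label{e:gap}
y_1-y_0\le\lambda .
\end{equation}
Hence $\Cov(\tau,y)\le\lambda/4$ in every outcome with finite loss.

By the Cauchy--Schwarz inequality, every outcome has loss at least $(1-\lambda)^2/4$. The rule $Y(x)=(1-\lambda)/2+\lambda\one\{x\ge2\}$ attains this loss, with the low type choosing $0$ and the high type choosing $2$. So the highest accuracy is $2\lambda-\lambda^2$.

Equation \eqref{e:loss} holds in every equilibrium of every disclosure policy, with $y=\E[w\mid X]$. So equilibrium accuracy is at most $\lambda$, and part 1 attains this bound.

Under a deterministic policy, $w=y=\E[\tau\mid y]$. The laws of $y$ for the high and the low type then have densities $2y$ and $2(1-y)$ with respect to the law of $y$. For independent copies $y,y'$, the event $y>y'$ implies $y>0$ and $y'<1$, so \eqref{e:gap} gives $y-y'\le\lambda$ almost surely. Thus $y$ lies in an interval of length $\lambda$. Its accuracy is $\Var(y)/\Var(\tau)\le\lambda^2$. \qed

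\subsection{Proof of Proposition~\ref{p:fp}}

At a fixed point, $y\ge\tl$ and \eqref{e:under} holds with equality. Proposition~\ref{p:m} gives an outcome at $m'$ with a nondecreasing rule $\tilde Y\ge\tl$, whose allocation $\tilde y$ has the distribution of $y$ and is more concordant with quality. Therefore
\[
\E[\tau\one\{\tilde y>t\}]\ge\E[\tau\one\{y>t\}]=\E[\tilde y\one\{\tilde y>t\}],
\]
so $\tilde y$ satisfies \eqref{e:under}. Lemma~\ref{l:grade} gives an equilibrium with $\E[w\mid\tilde y]=\tilde y$. Hence $w$ is a mean-preserving spread of $\tilde y$, and so of $y$. \qed

\end{document}
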